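# Traffic Allocation for Every Discount Rate on Creator Economy Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that invests traffic in word of mouth must decide how patient to be. In the Bass traffic allocation model of Wang, Feng, and Wan (2026), we ask how close one allocation can come to the optimal revenue at all discount rates simultaneously, when the other parameters are known. We determine the worst-case loss, over any number of creators, as the bound $R$ on their word-of-mouth ratios tends to infinity. The best deterministic plan loses a factor $R^{3-2\sqrt2+o(1)}$, and two creators already force this loss. The best lottery over plans loses, in expectation, a factor $(1+o(1))\sqrt{\ln R\,\ln\ln R/(2\pi)}$. If the discount rate is known but future traffic is not, the best lottery loses a factor $(1+o(1))\ln R$. By comparison, ranking creators by current follower growth can lose a factor of order $R/\ln R$, however the ranking is tuned.

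## 1. Introduction

Showing an emerging creator to viewers is an investment. It earns little at first and pays off once the creator's followers begin to recruit others. Wang, Feng, and Wan (2026) study this investment for a platform with advertising and subscription revenue. Their policy can give all traffic to a lagging creator until word of mouth takes hold, and it does so at thresholds that depend on the discount rate $\delta$.

Unlike a conversion rate, $\delta$ cannot be learned by watching followers. Investors and product teams may also disagree about it (cf. Weitzman 2001). Wang et al. test numerically how one heuristic responds to a misspecified ratio of subscription fee to discount rate. This leaves open whether any allocation is good at every rate. We measure loss as the ratio of optimal to achieved revenue and study three questions. The answers are worst-case results as $R\to\infty$, where $R$ bounds the strength of word of mouth relative to current conversion.

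**Research Question 1:** How much must a deterministic plan lose if it has to serve every discount rate? The loss is a power of $R$ with exponent exactly $3-2\sqrt2\approx0.172$. Two creators force this exponent, and no number of creators raises it.

**Research Question 2:** How much does a lottery help? It reduces the loss, measured in expected revenue, to $(1+o(1))\sqrt{\ln R\,\ln\ln R/(2\pi)}$. Both the rate and the constant are best possible.

**Research Question 3:** Is an unknown discount rate as costly as unknown future traffic? It is not. Without a traffic forecast, the best lottery loses $(1+o(1))\ln R$, almost the square of the previous loss.

To our knowledge, these are the first sharp guarantees for allocation under Bass diffusion with an unknown discount rate. Section 2 discusses related work and Section 3 gives the model. Sections 4 and 5 treat deterministic plans and lotteries. Section 6 examines the heuristics and Section 7 concludes. The proofs follow the references.

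## 2. Literature Review

Our model is that of Wang et al. (2026), which builds on Bass (1969). Lin et al. (2024) study content promotion with diffusion over a fixed horizon. For a fixed discount rate the model is a deterministic bandit in the sense of Gittins (1979). Our proofs use neither the index theorem nor the policy characterizations of Wang et al.

Several papers seek one decision for many time preferences. Foster and Mitra (2003) characterize when one project dominates another at every discount rate. Epstein et al. (2012) obtain tight ratios of $4$ and $e$ for universal schedules that minimize weighted completion cost. The two papers closest to ours are Goel et al. (2009) and Sun and Lin (2026). Goel et al. give constant-factor policies for all discount sequences in Bayesian bandits, whose expected rewards are martingales. Our theorems rule out a constant factor when rewards accelerate. Sun and Lin allocate an unknown number of customers under increasing returns. They show that the loss can equal the number of products and is constant when the bonuses are concave. Bass acceleration is exponential, so their constant guarantees do not apply. Our bounds do not depend on the number of creators.

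Methodologically, we borrow random geometric targets from online search (El-Yaniv et al. 2001) and systematic sampling from Madow (1949). Geometric targets give a loss of order $\ln R$ here. The source of our square-root improvement is log-convexity, which Štefankovič et al. (2009, Lemma 4.3) use to approximate a convex function with few linear pieces. The factor $\sqrt{2\pi}$ has the same Gaussian origin as in universal coding (Shtarkov 1987). The main new steps are the sequencing result in Lemma 3, the sharp covering bound in Lemma 4, and the matching Bass instances.

## 3. Model

**Creators and Revenue.** Creator $i\in\{1,\dots,N\}$ has capability $\rho_i>0$, capacity $m_i>0$, and initial followers $S_i\in[0,m_i)$. Let $\bar\rho=\max_i\rho_i$. With traffic $\mathcal A_i(t)$ and followers $\mathcal S_i(t)$, she generates revenue at rate $\rho_i(\mathcal A_i+r\mathcal S_i)$, where $r>0$.

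**Control and Dynamics.** For constants $p,q>0$,
$$
\dot{\mathcal S}_i=\mathcal A_iF_i(\mathcal S_i),\qquad F_i(S)=\Big(p\rho_i+q\frac S{m_i}\Big)\Big(1-\frac S{m_i}\Big).
$$
Total traffic is constant, and we normalize it to one. A *plan* is a measurable allocation with $\mathcal A_i\ge0$ and $\sum_i\mathcal A_i=1$. We identify it with its cumulative path $X_i(t)=\int_0^t\mathcal A_i$. A *lottery* is a random plan. The dynamics are deterministic and do not involve $\delta$, so feedback adds nothing.

**Word-of-Mouth Ratio.** Define
$$
R_i=\frac{q(m_i-S_i)}{p\rho_im_i+qS_i}.
$$
For a creator without followers, $R_i=q/(p\rho_i)$. She is past the accelerating stage of Wang et al. exactly when $R_i\le1$. For $R>1$, let $\mathcal I(R)$ be the set of instances, with any $N$, in which every $R_i\le R$. Throughout, $L=\ln R$.

**Platform's Optimization Problem.** Let $\Pi_\delta(X)$ be total revenue discounted at rate $\delta$, and let $\Pi^*_\delta=\sup_X\Pi_\delta(X)$. The platform knows the instance but not $\delta$. We study
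$$
P_{\rm det}(R)=\sup_{\mathcal I(R)}\ \inf_{\text{plans}}\ \sup_{\delta>0}\frac{\Pi^*_\delta}{\Pi_\delta(X)},\qquad
P_{\rm lot}(R)=\sup_{\mathcal I(R)}\ \inf_{\text{lotteries}}\ \sup_{\delta>0}\frac{\Pi^*_\delta}{\mathbb E\,\Pi_\delta(X)}.
$$

**Follower Value.** Put $\sigma(z)=1/(1+e^{-z})$, $k_i=(p\rho_i+q)/m_i$, and $w_i=\rho_im_i(1+p\rho_i/q)$. Solving the dynamics gives
$$
\rho_i\mathcal S_i(t)=w_i\,\sigma\big(k_iX_i(t)-\ln R_i\big)-p\rho_i^2m_i/q. \tag{1}
$$
Hence $W(t):=\sum_i\rho_i\mathcal S_i(t)$ equals $W(0)+G(X(t))$, where
$$
G(x)=\sum_iw_i\big[\sigma(k_ix_i-\ln R_i)-\sigma(-\ln R_i)\big].
$$
Define
$$
V_\delta(X)=\delta\int_0^\infty e^{-\delta t}G(X(t))\,dt=\int_0^\infty e^{-\delta t}\,dG(X(t)),\qquad v(\delta)=\max_XV_\delta(X).
$$
The maximum exists by the Arzelà–Ascoli theorem. The function $v$ is positive, nonincreasing and convex, hence continuous. Revenue satisfies
$$
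\delta\Pi_\delta(X)=\delta\int_0^\infty e^{-\delta t}\sum_i\rho_i\mathcal A_i\,dt+rW(0)+rV_\delta(X), \tag{2}
$$
and the first term is at most $\bar\rho$.

Let $U(t)=\max\{G(x):x\ge0,\ \sum_ix_i=t\}$. This function is continuous, strictly increasing and bounded. A *block of size $t$* spends $t$ units of traffic in the proportions of a maximizer. Once the block is complete, $G(X)\ge U(t)$, whatever preceded it.

**Lemma 1.** *In every instance of $\mathcal I(R)$ and for $0<\theta\le1$,*
$$
U(\theta t)\ge\theta R^{-(1-\theta)}U(t),\qquad v(\delta/\theta)\ge\theta R^{-(1-\theta)}v(\delta).
$$

**Lemma 2.** *Given $R>1$ and positive pairs $(w_i,\tau_i)$, there is an instance in $\mathcal I(R)$ with these $w_i$, with $R_i=R$ and $k_i=L/\tau_i$, and with $r$ free to be chosen afterward. Under every plan, $W(t)\le\sum_iw_i\,\sigma\big(L(X_i(t)/\tau_i-1)\big)$.*

Here $\tau_i$ is the traffic that brings creator $i$ to her peak growth.

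## 4. Optimal Policy: Deterministic Plans

### 4.1. The Optimal Guarantee

**Theorem 1.** *Let $\gamma=3-2\sqrt2$. For all sufficiently large $R$,*
$$
\frac{R^\gamma}{45\ln R}\ \le\ P_{\rm det}(R)\ \le\ R^\gamma\exp\Big(O\big(\sqrt{\ln R\,\ln\ln R}\big)\Big).
$$
*The lower bound holds with two creators and with $\delta$ confined to an interval whose endpoints have ratio $1+\sqrt2$.*

The plan must choose which launches to run and which to skip. A small launch protects an impatient evaluator but delays every later launch. In logarithms, this becomes the following sequencing problem.

**Lemma 3.** *Consider finitely many jobs $(\tau,y)$, with lengths $\tau>0$ and heights $y\le3+2\sqrt2$. Let $f(d)=\max\{0,\max(y-d\tau)\}$. There is a list of at most five jobs, run consecutively, whose heights $z_k$ and completion times $T_k$ satisfy*
$$
\max_{k\ge0}\,(z_k-dT_k)\ge f(d)-1\quad\text{for all }d\ge0,
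$$
*where $z_0=T_0=0$.*

The plan applies this lemma on successive time scales and reserves a small share of traffic for advertising.

### 4.2. Illustration

Let $\theta=\sqrt2-1$, so that $\theta^2=1-2\theta=\gamma$. A quick creator has $(w,\tau)=(R^{1-\theta},\theta)$, and a slow creator has $(w,\tau)=(R,1)$. Up to logarithmic factors, skipping the quick creator loses $R^\gamma$ at $\delta=L$. Launching her first loses $R^\gamma$ at $\delta=\theta L$. The proof shows that partial or interleaved launches cannot improve the exponent.

## 5. Optimal Policy: Lotteries

### 5.1. The Optimal Guarantee

In the illustration, tossing a coin and giving all traffic to the winner loses at most a factor of two. With many creators there is no constant bound, but the loss grows very slowly.

**Theorem 2.** *As $R\to\infty$,*
$$
P_{\rm lot}(R)=(1+o(1))\sqrt{\frac{\ln R\,\ln\ln R}{2\pi}}.
$$

For each $\delta$, fix a plan $X^\delta$ attaining $v(\delta)$. Its *duration* is the discounted mean date at which it gains followers,
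$$
T(\delta)=\frac1{v(\delta)}\int_0^\infty te^{-\delta t}\,dG(X^\delta(t)).
$$
The next lemma bounds the total weight of such plans needed to cover a range of rates.

**Lemma 4.** *The function $T$ is nonincreasing. For $0<a<b$, there are finitely many rates $\delta_j\in[a,b]$ and weights $\mu_j\ge0$ such that $\sum_j\mu_jV_\delta(X^{\delta_j})\ge v(\delta)$ for all $\delta\in[a,b]$, and*
$$
\sum_j\mu_j\le3+\sqrt{\frac{(b-a)\,(T(a)-T(b))}{2\pi}}.
$$

The lottery samples rates according to these weights and runs their plans from the least patient to the most patient. The two logarithms have different sources. Word of mouth limits the variation of $\ln v$ across nearby scales to about $\ln R$. Plans interfere with each other only if their rates are within a factor of about $\ln R$, which is a window of logarithmic length about $\ln\ln R$.

### 5.2. Extension to Unknown Traffic

Now let $\delta$ be known, and let total traffic be a measurable path $A(t)\in[0,1]$ that is fixed in advance and revealed as it arrives. Let $P_{\rm traffic}(R)$ be the least factor within which a randomized nonanticipating policy can match, in expectation, an optimizer that knows the path. We take the worst case over $\mathcal I(R)$, $\delta$, and the path.

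**Theorem 3.** *As $R\to\infty$, $P_{\rm traffic}(R)=(1+o(1))\ln R$.*

A sudden loss of traffic imposes a hard deadline. Discounting imposes a soft one, so each plan remains useful across a wider range of scenarios.

## 6. The Heuristics

The myopic policy of Wang et al. serves the most capable creator. Their follower-growth adjusted (FGA) policy, with growth measured exactly, serves the creator with the largest $\rho_i(1+\kappa F_i)$. The myopic policy is the case $\kappa=0$.

**Proposition 1.** *For $R\ge e^2$, there is a two-creator instance in $\mathcal I(R)$ in which, at $\delta=1$, FGA loses a factor of at least $R/(70\ln R)$ for every $\kappa\ge0$.*

Thus, in the worst case and for large $R$, a deterministic plan that does not know $\delta$ has a much better guarantee than FGA tuned with knowledge of $\delta$.

## 7. Conclusion

Under strong word of mouth, a deterministic allocation can pay a polynomial price for uncertainty about the discount rate. A lottery removes nearly all of this price in expectation.

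The results are asymptotic worst-case statements. The hard instances for Theorems 1–3 have widely different capabilities and make advertising revenue negligible, so they do not contradict the good performance of FGA in the experiments of Wang et al. We make no claim about running time. The exact losses at moderate $R$, and the deterministic exponent under unknown traffic, remain open.

# Proofs of Statements

## EC.1. Proof of Lemma 1

The derivative of $\ln\sigma'$ is $1-2\sigma$. It is at most one everywhere and is nonpositive on $[0,\infty)$. For $z\ge0$, the part of $[\theta z,z]$ below $\ln R_i$ has length at most $(1-\theta)L$. Hence
$$
\sigma'(\theta z-\ln R_i)\ge R^{-(1-\theta)}\sigma'(z-\ln R_i).
$$
Integrating over $z\in[0,k_ix_i]$ and summing with weights $w_i$ gives $G(\theta x)\ge\theta R^{-(1-\theta)}G(x)$. This proves the claim for $U$. For $v$, evaluate the plan $t\mapsto\theta X(t/\theta)$ at rate $\delta/\theta$, where $X$ attains $v(\delta)$. ∎

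## EC.2. Proof of Lemma 2

Take $q=1$, $k_i=L/\tau_i$, and $p=1/(R\max_iw_ik_i)$. Let $\rho_i>0$ solve $\rho_i(1+p\rho_i)^2=w_ik_i$, so that $p\rho_i\le1/R$. Set
$$
m_i=\frac{1+p\rho_i}{k_i},\qquad S_i=m_i\,\frac{1-p\rho_iR}{1+R}\in[0,m_i).
$$
Substitution gives the required $w_i$, $k_i$ and $R_i$. The bound on $W$ follows from (1). ∎

## EC.3. Proof of Lemma 3

Write $Y=3+2\sqrt2$. Say that position $k$ *covers* $d$ if $z_k-dT_k\ge f(d)-1$. Since $f$ is convex, each position covers a closed interval. Position $0$ covers all large $d$.

### EC.3.1. Construction of the List

Let $\lambda_k$ be the least point covered by position $k$. If $\lambda_k=0$, stop. Otherwise $z_k-\lambda_kT_k=f(\lambda_k)-1$, and coverage fails just to the left of $\lambda_k$. There $f$ agrees with the line of a job $(\tau_{k+1},z_{k+1})$ with $\tau_{k+1}>T_k$. Call it the *tangent job*. Put
$$
e_k=\lambda_kT_k,\qquad c_k=1-e_k,\qquad u_{k+1}=\lambda_k(\tau_{k+1}-T_k)>0.
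$$
Then $f(\lambda_k)=z_k+c_k$ and $z_{k+1}=z_k+1+u_{k+1}$.

A job $(\tau,y)$ placed in position $k+1$ covers $\lambda_k$ exactly when $y-\lambda_k\tau\ge z_k$. We then call it *admissible after $k$*. The tangent job is admissible exactly when $e_k\le1$.

Append tangent jobs as long as $e_k\le1$. The list then covers $[\lambda_k,\infty)$. Each height exceeds the previous one by more than one, so there are at most five jobs.

If the procedure does not stop, let $k\ge1$ be the first index with $e_k>1$. We prove two facts about the tangent job $k+1$:

- (a) it is admissible after $k-1$;
- (b) $z_{k+1}\ge Y-1$.

Putting this job in position $k$ then covers both $\lambda_{k-1}$ and $0$, and so completes the list.

### EC.3.2. Verification

For $1\le j\le k$, let $t_j=\lambda_{j-1}T_j=u_j+2e_{j-1}$. The inequality $z_{j+1}-\lambda_{j-1}\tau_{j+1}\le f(\lambda_{j-1})$ gives $\lambda_{j-1}(\tau_{j+1}-T_j)\ge u_{j+1}+c_{j-1}$. Since $e_j=u_{j+1}T_j/(\tau_{j+1}-T_j)$,
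$$
e_j\le\frac{u_{j+1}t_j}{u_{j+1}+c_{j-1}}. \tag{EC.1}
$$
If job $j+1$ is not admissible after $j-1$, the same computation replaces $c_{j-1}$ by $2c_{j-1}$. Thus $e_k>1$ implies
$$
u_{k+1}(t_k-1)>c_{k-1}\ge0,\qquad\text{and}\qquad u_{k+1}(t_k-1)>2c_{k-1}\ \text{ if (a) fails.} \tag{EC.2}
$$

Let $\Sigma_j=u_1+\dots+u_j$. We first show that $\Sigma_k>1$. Suppose not. We have $t_1=\Sigma_1$. If $t_j\le\Sigma_j$ and $j<k$, then $c_{j-1}\ge1-\Sigma_j\ge u_{j+1}$. So (EC.1) gives $e_j\le t_j/2$, and hence $t_{j+1}\le\Sigma_{j+1}$. By induction $t_k\le1$, which contradicts (EC.2).

Therefore $z_k=k+\Sigma_k>k+1$. Since $z_k+1<z_{k+1}\le Y<6$, we have $k\le3$.

**Claim.** *If $b>0$ and $b(t_k-1)>2c_{k-1}$, then $z_k+1+b>Y$.*

For $k=1$, the hypothesis is $b(u_1-1)>2$. Thus $z_1+1+b=3+(u_1-1)+b>3+2\sqrt2$.

For $k\in\{2,3\}$, put $x=u_k$ and $D=1+b$. The hypothesis rearranges to $2e_{k-1}>1-x+(1+x)/D$. For any $c\in(0,c_{k-2}]$, (EC.1) gives $t_{k-1}\ge e_{k-1}(x+c)/x$. Hence
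$$
\begin{aligned}
t_{k-1}+(1+x)+D&>\frac{3-c}2+\frac x2+\frac c{2x}+D+\frac{(x+c)(1+x)}{2xD}\\
&\ge\frac{3-c}2+\sqrt c+\sqrt2\,(1+\sqrt c)=:F(c).
\end{aligned}
$$
The last step uses the arithmetic–geometric mean inequality and $(x+c)(1+x)/x\ge(1+\sqrt c)^2$.

If $k=2$, take $c=1$. Since $t_1=u_1$, we obtain $z_2+D>1+F(1)=Y$.

If $k=3$, suppose that $z_3+D\le Y$. Then $\Sigma_2<Y-4=2\sqrt2-1$. By (EC.1),
$$
e_1\le\frac{u_1u_2}{1+u_2}\le\big(\sqrt{1+\Sigma_2}-1\big)^2<\frac12,\qquad
t_2-\Sigma_2\le\frac{u_1(u_2-1)}{u_2+1}\le\frac18.
$$
For the last bound, if $u_2>1$ then the numerator is at most $(\Sigma_2-1)^2/4\le1/4$. Taking $c=1/2$ gives $z_3+D>2-\frac18+F(\frac12)>6$, a contradiction. The claim follows.

If (a) failed, the claim with $b=u_{k+1}$ would give $z_{k+1}>Y$. So (a) holds. For (b), there are three cases.

- If $u_{k+1}\le1$, the claim with $b=2u_{k+1}$ gives $z_{k+1}>Y-1$.
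- If $u_{k+1}>1$ and $k\ge2$, then $z_{k+1}>z_k+2>5$.
- If $k=1$, then $u_2(u_1-1)>1$ by (EC.2), so $z_2=2+u_1+u_2>5$. ∎

## EC.4. Proof of Theorem 1

Assume $L\ge3$.

### EC.4.1. Upper Bound

Let $h=\ln U$. By Lemma 1,
$$
0\le h(t')-h(t)\le L+\ln(t'/t)\qquad(t'\ge t>0). \tag{EC.3}
$$
Let $\psi(\delta)=\max_{t>0}(h(t)-\delta t)$, attained at $t^*$. Comparing $t^*$ with $t^*/2$ gives $\delta t^*\le3L$.

We have $v(\delta)\le\int_0^\infty e^{-s}U(s/\delta)\,ds$. For $s\le L$, the integrand is at most $e^{\psi(\delta)}$. For $s>L$, we use $U(s/\delta)\le RsU(1/\delta)\le Rse^{1+\psi(\delta)}$. Therefore
$$
v(\delta)\le\big(L+e(1+L)\big)e^{\psi(\delta)}\le5Le^{\psi(\delta)}. \tag{EC.4}
$$

*Separating the scales.* Put $M=\lceil\sqrt{L/\ln L}\,\rceil$, $E=L/M+\ln L$, and $\Lambda=L+3M\ln L$. Fix $n\in\mathbb Z$. By (EC.3), the increments $h(L^{j+1})-h(L^j)$ for $2Mn\le j<2Mn+M$ sum to at most $ME$. So we can choose $a_n=L^j$ in this range with $h(La_n)-h(a_n)\le E$. Then
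$$
L^2\le a_{n+1}/a_n\le L^{3M},\qquad h(a_{n+1})-h(a_n)\le\Lambda.
$$

*The plan.* Choose finitely many lengths in $[La_n,a_{n+1}]$ so that every $t$ in this interval has a chosen $\tau\le t$ with $h(\tau)\ge h(t)-1$. Give $\tau$ the height
$$
\frac{h(\tau)-h(a_n)}{\gamma\Lambda}\le\frac1\gamma=3+2\sqrt2.
$$
Stage $n$ runs a block of size $a_n$, followed by blocks with the lengths listed by Lemma 3. Run the stages in increasing order of $n$, and call the resulting plan $X$. The first block of stage $n$ ends by time $6\sum_{j\le n}a_j\le7a_n$.

*Its value.* Fix $\delta$. If $t^*$ lies in some interval $(a_n,La_n)$, replace it by $a_n$, which lies in $[La_{n-1},a_n]$. In either case we obtain an index $n$ and a point $t\in[La_n,a_{n+1}]$ with
$$
h(t)-\delta t\ge\psi(\delta)-E,\qquad \delta t\le3L.
$$
In particular, $7\delta a_n\le21$. A block of size $\tau$ completed by time $s$ ensures $\ln V_\delta(X)\ge h(\tau)-\delta s$. Apply Lemma 3 with $d=\delta/(\gamma\Lambda)$, where position $0$ represents the block of size $a_n$. This gives
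$$
\ln V_\delta(X)\ge\psi(\delta)-E-\gamma\Lambda-22.
$$
By (EC.4), $V_\delta(X)\ge v(\delta)/C$ for all $\delta$, with $C=R^\gamma\exp(O(\sqrt{L\ln L}))$.

*Advertising.* Give a constant share $1/L$ to a most capable creator, and use the rest to run $X$ at speed $\theta=1-1/L$. The first term of (2) is then at least $\bar\rho/L$. By Lemma 1, the follower value is at least
$$
V_{\delta/\theta}(X)\ge v(\delta/\theta)/C\ge v(\delta)/(2eC).
$$
The loss is therefore at most $\max\{L,2eC\}$.

### EC.4.2. Lower Bound

Now let $\theta=\sqrt2-1$. Use Lemma 2 with the two creators of Section 4.2, and take $r\ge\bar\rho$. Write $\delta=dL$ with $d\in[\theta,1]$.

Serving one creator alone gains at least $w_i/5$ by time $\tau_i$. Hence
$$
v(dL)\ge R^{B(d)}/5,\qquad B(d)=\max\{1-d,\ 1-\theta-d\theta\}\ge\gamma.
$$
Fix a plan. Let $\alpha(t)=\min\{1,X_{\rm quick}(t)/\theta\}$ and $x(t)=\min\{1,X_{\rm slow}(t)\}$. Then
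$$
t\ge\theta\alpha(t)+x(t),\qquad W(t)\le R^{\alpha(t)-\theta}+R^{x(t)}.
$$
Define
$$
E_1(d)=\max_{t\ge0}\,(\alpha(t)-\theta-dt),\qquad E_2(d)=\max_{t\ge0}\,(x(t)-dt).
$$
We claim that both are at most $B(d)-\gamma$ for some $d\in[\theta,1]$.

Suppose not. Then the relatively open sets $O_i=\{d:E_i(d)>B(d)-\gamma\}$ cover $[\theta,1]$. We have $\theta\notin O_1$ because $E_1(\theta)\le1-\theta-\gamma$. We have $1\notin O_2$ because $E_2(1)\le0$. By connectedness, some $d\in(\theta,1)$ lies in both sets. Let $t_1,t_2$ attain the two maxima, and put $\alpha=\alpha(t_1)$ and $x=x(t_2)$.

**Case 1: $t_1\le t_2$.** Then $t_2\ge\theta\alpha+x$. The inequality $E_2(d)>1-d-\gamma$ gives $d\theta\alpha<\gamma$, so $\alpha<\theta/d$. The inequality $E_1(d)>1-d-\gamma$ gives $\alpha(1-d\theta)-\theta>1-d-\gamma$. Together these imply $\theta/d+d>1+\theta$, which is false on $[\theta,1]$.

**Case 2: $t_2<t_1$.** Then $t_1\ge\theta\alpha+x$. The inequality $E_1(d)>1-\theta-d\theta-\gamma$ gives $dx<\gamma$, so $x<\theta$. But
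$$
x(1-d)\ge E_2(d)>1-\theta-d\theta-\gamma=\theta(1-d),
$$
so $x>\theta$. This proves the claim.

At the resulting $d$, we have $e^{-\delta t}W(t)\le2R^{B(d)-\gamma}$ for all $t$. Use this for $t\le3$, and use $W\le2R$ afterward. Since $3\theta>1$,
$$
\delta\Pi_\delta/r\le1+6LR^{B(d)-\gamma}+2R^{1-3\theta}\le9LR^{B(d)-\gamma}.
$$
Since $\delta\Pi^*_\delta/r\ge R^{B(d)}/5$, the loss is at least $R^\gamma/(45L)$. ∎

## EC.5. Proof of Lemma 4

By Jensen's inequality, for all $\delta,\delta'>0$,
$$
v(\delta')\ge V_{\delta'}(X^\delta)\ge v(\delta)e^{-(\delta'-\delta)T(\delta)}. \tag{EC.5}
$$
Thus $-T(\delta)$ is a subgradient of $\ln v$ at $\delta$, and $T$ is nonincreasing.

Take a finite grid $a=\delta_0<\dots<\delta_J=b$, and put $M_{jk}=V_{\delta_k}(X^{\delta_j})/v(\delta_k)$. Consider the linear program
$$
\min\Big\{\sum_j\mu_j:\ \mu\ge0,\ \sum_j\mu_jM_{jk}\ge1\text{ for all }k\Big\}.
$$
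It is feasible because $M_{kk}=1$. By duality, its value is $|\nu|=\sum_k\nu_k$ for some $\nu\ge0$ with $\sum_kM_{jk}\nu_k\le1$ for all $j$.

*Symmetrization.* Fix $c>0$ and put $s_j=c\delta_j-T(\delta_j)/c$. By (EC.5),
$$
\frac{M_{jk}+M_{kj}}2\ge\sqrt{M_{jk}M_{kj}}\ge e^{-(\delta_k-\delta_j)(T(\delta_j)-T(\delta_k))/2}\ge e^{-(s_k-s_j)^2/8}.
$$
After translation, the points $s_j$ lie in $[0,\ell]$, where $\ell=c(b-a)+(T(a)-T(b))/c$. Regard $\nu$ as a measure on these points, and define
$$
\langle\nu,\nu'\rangle=\iint e^{-(s-s')^2/8}\,d\nu(s)\,d\nu'(s').
$$
This form is positive semidefinite because the Gaussian has a positive Fourier transform. Multiplying the dual constraints by $\nu_j$ and summing gives $\langle\nu,\nu\rangle\le|\nu|$.

*A comparison measure.* Let $\nu^0$ have density $1/\sqrt{8\pi}$ on $[0,\ell]$, together with an atom of mass $1/2$ at each endpoint. Let $Q$ be the standard normal tail, and put $\chi(s)=\frac12e^{-s^2/8}-Q(s/2)$. For $s\ge0$, the standard Gaussian tail bound gives $0\le\chi(s)\le1/2$. Also $\chi(0)=0$ and $\int_0^\infty\chi(s)\,ds\le\sqrt{8\pi}/4$. For $s\in[0,\ell]$,
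$$
\int e^{-(s-s')^2/8}\,d\nu^0(s')=1+\chi(s)+\chi(\ell-s).
$$
Consequently
$$
\langle\nu,\nu^0\rangle\ge|\nu|,\qquad \langle\nu^0,\nu^0\rangle=|\nu^0|+2\int\chi\,d\nu^0\le\frac\ell{\sqrt{8\pi}}+2.
$$
The Cauchy–Schwarz inequality gives $|\nu|^2\le|\nu|\,(\ell/\sqrt{8\pi}+2)$. Taking the infimum over $c$ yields
$$
|\nu|\le2+\sqrt{(b-a)(T(a)-T(b))/(2\pi)}.
$$

Finally, choose the grid so that $v(\delta_{k-1})\le(1+\varepsilon)v(\delta_k)$ for all $k$. Since $V_\delta$ is nonincreasing in $\delta$, the weights $(1+\varepsilon)\mu_j$ cover all of $[a,b]$. For small $\varepsilon$, this adds at most one to the total weight. ∎

## EC.6. Proof of Theorem 2

### EC.6.1. Construction of the Lottery

Fix $\varepsilon\in(0,1/2]$. Let $d_n=e^{n\varepsilon}$, and call $[d_n,d_{n+1}]$ *cell $n$*. Put $K=2\ln(2e^\varepsilon R/\varepsilon)$. Let $n_0$ be the least integer with $e^{n_0\varepsilon}\ge1+Ke^\varepsilon/\varepsilon$, and put $\omega=n_0\varepsilon$. Apply Lemma 4 to every cell.

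*Weight of consecutive cells.* Write $\phi=\ln v$ and $\iota_n=\phi(d_n)+d_nT(d_n)$. By (EC.5),
$$
\iota_n-\iota_{n+1}\ge d_n\big(T(d_n)-T(d_{n+1})\big).
$$
Again by (EC.5), $\phi(\varepsilon d_a)\ge\phi(d_a)+(1-\varepsilon)d_aT(d_a)$. For $b=a+n_0$, these inequalities and Lemma 1 give
$$
\begin{aligned}
\sum_{n=a}^{b-1}d_n\big(T(d_n)-T(d_{n+1})\big)&\le\phi(d_a)-\phi(d_b)+d_aT(d_a)\\
&\le\frac{\phi(\varepsilon d_a)-\phi(d_b)}{1-\varepsilon}\le\frac{L+\omega+\ln(1/\varepsilon)}{1-\varepsilon}.
\end{aligned}
$$
Cell $n$ has length $(e^\varepsilon-1)d_n$. By the Cauchy–Schwarz inequality, any $n_0$ consecutive cells have total weight at most
$$
C=3n_0+\sqrt{\frac{n_0(e^\varepsilon-1)\big(L+\omega+\ln(1/\varepsilon)\big)}{2\pi(1-\varepsilon)}}.
$$

*Sampling.* Represent each weighted plan by a half-open interval whose length is its weight. Lay these intervals end to end in order of their cells. Every cell has weight at least one, so they tile $\mathbb R$. Draw $\xi$ uniformly from $[0,C)$, and select the plans whose intervals meet $\xi+C\mathbb Z$.

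A plan of weight $\mu_j$ is selected with probability $\mu_j/C$. Any $n_0$ consecutive cells contain at most one selected plan.

Run the selected plans in decreasing order of their cells. A plan from cell $n$ replays its first $t_n=K/d_n$ units of traffic. It starts no later than
$$
\sum_{i\ge1}t_{n+in_0}=\frac{t_n}{e^\omega-1}\le\frac\varepsilon{d_{n+1}}. \tag{EC.6}
$$

### EC.6.2. Verification of the Guarantee

Let $X'$ be one of the weighted plans of cell $n$. It is optimal at a rate in that cell, so $V_{d_n}(X')\ge v(d_{n+1})$. By Lemma 1,
$$
\int_{t_n}^\infty e^{-d_nt}\,dG(X'(t))\le e^{-K/2}v(d_n/2)\le\varepsilon v(d_{n+1})\le\varepsilon V_{d_n}(X').
$$
Raising the discount rate can only reduce the share of value earned after $t_n$. So truncation retains a fraction of at least $1-\varepsilon$ at every $\delta$ in the cell.

Traffic allocated earlier can only increase $G$. By (EC.6), the delay retains a fraction of at least $e^{-\varepsilon}\ge1-\varepsilon$. The selection events within a cell are disjoint, so Lemma 4 gives
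$$
\mathbb E V_\delta\ge v(\delta)/C'\quad\text{for every }\delta>0,\qquad C'=C/(1-\varepsilon)^2.
$$

With probability $1/(1+C')$, use the myopic plan instead. Each of the three terms in (2) then has expectation at least $1/(1+C')$ times its maximum. Hence $P_{\rm lot}(R)\le1+C'$.

Take $\varepsilon=1/\ln L$. Then $\omega=\ln L+O(\ln\ln L)$ and $n_0=O(\ln^2L)$, so $1+C'=(1+o(1))\sqrt{L\ln L/(2\pi)}$.

### EC.6.3. Lower Bound

All asymptotics below are uniform over plans and over $H\in J$. Redefine
$$
\omega=\ln L-3\ln\ln L,\qquad \beta=\frac{(1-2/\omega)L}{\omega+1},\qquad J=[2,e^\omega],\qquad \zeta=L^{-2}e^{-\beta}.
$$
Use Lemma 2 with $\tau_i=e^{i/L}$ and $w_i=\tau_i^\beta$ for integers $0\le i\le\omega L$. Take $r\ge\bar\rho/\zeta$. There are $N\le\omega L+1$ creators.

*The benchmark.* For $H\in J$, choose the largest $\tau_i\le H/(1+\sqrt\omega/L)$. Giving creator $i$ traffic $H$ gains at least $w_i(\sigma(\sqrt\omega)-\sigma(-L))$. Also $w_i\ge H^\beta e^{-\beta(1+\sqrt\omega)/L}$, and $\beta/L\le1/\omega$. Therefore
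$$
U(H)\ge(1-o(1))H^\beta,\qquad v(\beta/H)\ge(1-o(1))e^{-\beta}H^\beta. \tag{EC.7}
$$

*A bound for every plan.* We show that, for large $R$, every plan has a measure $\mathsf m$ on $(0,\infty)$ with
$$
W(t)\le\zeta+\mathsf m((0,t]),\qquad \int t^{-\beta}\,d\mathsf m(t)\le1+o(1). \tag{EC.8}
$$

Let $Z$ have distribution function $\sigma$, and put $\alpha=1+Z/L$. Then $\sigma(L(x/\tau-1))=\Pr(\alpha\tau\le x)$. When $\alpha\ge1/\omega$, let $\theta_i$ be the first time at which $X_i\ge\alpha\tau_i$, with $\theta_i=\infty$ if there is none. Define
$$
\mathsf m((0,t])=\mathbb E\Big[\mathbf 1\{\alpha\ge1/\omega\}\sum_iw_i\mathbf 1\{\theta_i\le t\}\Big].
$$
The remaining event contributes at most
$$
\Pr(\alpha<1/\omega)\sum_iw_i\le Ne^{\beta\omega-(1-1/\omega)L}=Ne^{-L/\omega}e^{-\beta}\le\zeta
$$
to the bound in Lemma 2. This proves the first part of (EC.8).

For fixed $\alpha$, the first creator to reach her target has $\theta_i\ge\alpha\tau_i$. Every other creator has $\theta_i\ge\alpha(\tau_i+1)$, because the first one has already used at least $\alpha$ units of traffic. Since $\beta e^{-\omega}\sim\ln^2L$,
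$$
\sum_iw_i\theta_i^{-\beta}\le\alpha^{-\beta}\big(1+N(1+e^{-\omega})^{-\beta}\big)=(1+o(1))\,\alpha^{-\beta}.
$$
On $\{\alpha\ge1/2\}$ we have $\alpha^{-\beta}\le e^{2|Z|/\omega}$, whose expectation tends to one. The event $\{1/\omega\le\alpha<1/2\}$ contributes at most $\omega^\beta e^{-L/2}=o(1)$. This proves the second part of (EC.8).

*Averaging over rates.* Let $\delta=\beta/H$. By (2) and (EC.8), $\delta\Pi_\delta/r\le2\zeta+\int e^{-\delta t}\,d\mathsf m(t)$. Moreover,
$$
\int_0^\infty e^{-\beta t/H}H^{-\beta}\,\frac{dH}H=\Gamma(\beta)(\beta t)^{-\beta}.
$$
Stirling's formula now gives, for every plan and hence in expectation for every lottery,
$$
\int_J\frac{\delta\Pi_\delta}{re^{-\beta}H^\beta}\,\frac{dH}H\le\frac{2\omega}{L^2}+(1+o(1))\Big(\frac e\beta\Big)^\beta\Gamma(\beta)=(1+o(1))\sqrt{\frac{2\pi}\beta}.
$$
Since $\int_JdH/H=\omega-\ln2$, comparison with (EC.7) shows that the loss at some $H\in J$ is at least
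$$
(1-o(1))\,\omega\sqrt{\frac\beta{2\pi}}=(1-o(1))\sqrt{\frac{L\ln L}{2\pi}}.\qquad∎
$$

## EC.7. Proof of Theorem 3

*Upper bound.* Put $\varepsilon=L^{-2}$ and $b=R(1+1/\varepsilon)$. Draw $\xi$ uniformly from $[0,1)$. For each integer $k$ with $b^{k+\xi}<\sup U$, let $s_k=U^{-1}(b^{k+\xi})$. As traffic arrives, run blocks of sizes $s_k$ in increasing order. After the last block, allocate arbitrarily.

Lemma 1 gives $s_k/s_{k-1}\ge b/R=1+1/\varepsilon$. Hence block $k$ is complete once cumulative traffic reaches $(1+\varepsilon)s_k$.

Fix cumulative traffic $s>0$, and let $u=U(s/(1+\varepsilon))$. Every target $b^{k+\xi}\le u$ has been reached. The largest such target has expectation $u(1-1/b)/\ln b$. By Lemma 1, $u\ge R^{-\varepsilon}U(s)/(1+\varepsilon)$. Thus
$$
\mathbb E\,G\ge U(s)/C\quad\text{for every }s,\qquad C=(1+o(1))L.
$$
No policy has $G>U(s)$ after traffic $s$, and the myopic policy maximizes advertising revenue on every path. Mixing as in EC.6.2 gives a loss of at most $1+C$.

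*Lower bound.* Use the instance of EC.6.3, with $\delta=e^{-\omega}/L$. For $H\in J$, let traffic equal one until time $H$ and zero afterward. Up to time $H$, a nonanticipating policy acts as it would under constant traffic. It is therefore described by a single random plan for all $H$.

By (EC.8), each realization satisfies
$$
\delta\Pi_\delta/r\le\zeta+W(H)\le2\zeta+\mathsf m((0,H]).
$$
By (EC.7), the informed optimizer obtains $\delta\Pi_\delta/r\ge e^{-\delta H}U(H)\ge(1-o(1))H^\beta$. Finally,
$$
\int_J\big(2\zeta+\mathsf m((0,H])\big)H^{-\beta}\,\frac{dH}H\le2\zeta\omega+\frac1\beta\int t^{-\beta}\,d\mathsf m(t)\le\frac{1+o(1)}\beta.
$$
Taking expectations, the loss at some $H\in J$ is at least $(1-o(1))\beta\omega=(1-o(1))L$. ∎

## EC.8. Proof of Proposition 1

Take $q=1$, $p=1/R$, $r=4R$, $(\rho_1,\rho_2)=(2,1)$, $S_1=S_2=0$, and $m_2=(1+p)/L$. Then $R_1=R/2$, $R_2=R$, $k_2=L$, and $w_2\ge1/L$. Serving creator 2 alone gives
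$$
v(1)\ge\frac{w_2}{5e}\ge\frac1{14L}.
$$

While $\mathcal S_1/m_1\le1-2p$, we have $F_1\ge2p>F_2(0)$. During this period FGA serves only creator 1, whatever $\kappa\ge0$ is. As $m_1\to\infty$, the period's length tends to infinity and $W(t)\to4pt$. Since $W(t)\le2(1+2p)t$, dominated convergence gives $V_1\to4/R$, uniformly in $\kappa$.

For large $m_1$, (2) therefore gives $\Pi_1/r\le2/r+V_1\le5/R$. The loss is at least $R/(70L)$. ∎
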